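\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sumg}{\sum_{g=1}^G}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{The Limits of Robust Inference for Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When clusters are unignorably large, the cluster-robust $t$-statistic is not asymptotically normal, and resampling has been proposed to restore nominal coverage. We prove that no rate-optimal method can restore it, except on a null set of distributions. Take any distribution of clusters with finite first moments and multiply its density by a random factor arbitrarily close to one. A single index, defined without regular variation, decides which of three cases occurs. In the first, conventional inference works. In the second, conservative intervals of optimal order exist, but for almost every perturbation the coverage probability of any given confidence set of that order fails to converge to a positive limit. In the third, even conservative inference of that order is impossible. The results hold at fixed distributions and for arbitrary randomized confidence sets. For power laws with exponent $\alpha\in(1,2)$, we show that a coverage error of $\zeta$ costs a factor $(\log(1/\zeta))^{1-1/\alpha+o(1)}$ in length. We also disprove the uniform validity claimed for subsampling and the cluster score bootstrap.
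\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Cluster-robust (CR) standard errors \citep{LZ86} allow arbitrary dependence among the observations in a state, a city or an industry. They are paired with normal critical values, and the theory behind this practice requires each cluster to be a negligible part of the sample \citep{DMN19,HL19}.

\citet{CSW}, henceforth CSW, report evidence that this requirement often fails in published work. They assume that the cluster score is attracted to a stable law of index $\alpha\in(1,2]$ and show that the CR $t$-statistic is asymptotically normal only for $\alpha=2$. To handle $\alpha<2$, they propose the cluster score (CS) bootstrap, which estimates the non-Gaussian limit from small resamples.

This remedy exchanges one assumption for another. Small resamples are informative about the full sample because a regularly varying tail looks the same at every scale. The wild cluster bootstrap \citep{CGM08} can do without that property if the scores are symmetric. Neither property survives if the density of the data is misspecified by one percent, whereas a finite variance does. This raises the question of whether some other method is as robust under heavy tails as the conventional method is under light tails.

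We show that there is none. The condition under which conventional inference works is also necessary for exact inference by \emph{any} rate-optimal method. To formulate this, we start from an arbitrary distribution $P$ of clusters with finite first moments. We multiply its density by a random function with values in $[1-\epsilon,1+\epsilon]$, where $\epsilon$ is as small as we please. The function is drawn once and stays fixed as the number of clusters grows. The researcher may know $P$ and $\epsilon$ and may report any confidence set whose length has the order of the standard error, which is the best attainable order. What can be achieved depends only on an index $\alpha_*\in[1,2]$ that extends the index of stability to every such $P$. Table~\ref{tab:main} summarizes the classification, which is stated precisely in Theorem~\ref{thm:main}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
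\hline\hline
Index & Exact coverage & Conservative coverage\\
\hline
$\alpha_*=2$ & Attained by the conventional interval & Attainable\\
$1<\alpha_*<2$ & Only on a null set & Attainable\\
$\alpha_*=1$ & Only on a null set & Only on a null set\\
\hline\hline
\end{tabular}
\caption{Asymptotic coverage attainable by rate-optimal confidence sets under small random perturbations of $P$. In the first row, exactness means that the mean absolute coverage error tends to zero.}
\label{tab:main}
\end{table}

The middle row is the main contribution. There, valid and informative intervals exist, so the usual argument that distant parameter values cannot be told apart is unavailable. We instead continue the coverage probability analytically beyond the model, to signed measures under which the parameter is moved by clusters too large to appear in the sample.

Two further results complete the picture. Theorem~\ref{thm:price} determines how much longer an interval must be in order to be nearly exact. Theorem~\ref{thm:under} shows that the error of subsampling and the CS bootstrap includes undercoverage, so that the uniformity theorem of CSW is false as stated.

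\medskip
\noindent{\bf Relation to the Literature:}
\citet{GGM97} prove that the Student statistic is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. Its other limits are described by \citet{LMRS73} and \citet{CG04}. Related characterizations exist for the bootstrapped Student statistic \citep{MS01}, Hotelling's statistic \citep{WZ26} and self-normalized triangular arrays \citep{LLSSX26}. Each of these results, like Theorem~1 of CSW, concerns one statistic and leaves room for a better method. Such methods have been developed for means \citep{AG89,RW99} and for inverse probability weighting \citep{MW20}. \citet{Mu20} constructs tests from an extreme value approximation to the tails. Our theorem covers all methods at once and shows that exactness requires special structure of this kind.

The classical impossibility theorem for means is due to \citet{BS56}. \citet{HMN26} refine it by finding the optimal length of conservative intervals over heavy-tailed classes, and \citet{DGG25} study the compatibility of finite-sample validity with uniform asymptotic exactness. \citet{HP12} rule out regular and locally quantile-unbiased estimators of nondifferentiable functionals. \citet{KS23} show that a large cluster can make the variance inestimable. These are statements about worst cases over a class or about drifting sequences. Our main result holds at almost every fixed distribution in an arbitrarily small neighborhood.

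Several ideas in the proof have earlier sources. Analytic continuation is a classical tool for similar tests \citep{Li68}, and \citet{Ho77} shows that fixing the mean of an unbounded variable preserves bounded completeness of the order statistic. Those results concern exact identities at a fixed sample size. Hoeffding's applies equally to light and heavy tails, and the distinction appears only when the continuation is controlled uniformly in the sample size. The almost-everywhere formulation follows the treatment of superefficiency by \citet{LC53}. Our bound on translates of a product measure goes back to \citet{Sh65}. The positive parts of Theorem~\ref{thm:main} use standard truncation arguments; see \citet{GGM97} and \citet{Gr02}.

\section{The Model}\label{sec:model}

The researcher observes $G$ i.i.d.\ clusters $(N_g,X_g,Y_g)$, where $N_g$ is the cluster size, $X_g$ is the matrix of regressors and $Y_g$ is the vector of outcomes. Dependence within a cluster is unrestricted. Our leading parameter is a linear combination of the population regression coefficients,
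\[
\delta=r'\big(\E[X_g'X_g]\big)^{-1}\E[X_g'Y_g].
\]
It is a smooth function of the mean of a vector of cluster totals, and only this structure matters. We fix a reference distribution $P$ of one cluster, write $\E$ for its expectation, and drop the index $g$ when convenient.

\begin{assumption}\label{assm}
The vector $Z_g\in\Real^d$ is a function of cluster $g$. Under $P$, it is integrable and is not concentrated on a proper linear subspace. The parameter at a distribution $Q$ is $\delta(Q)=f(\E_Q[Z])$, where $f$ is real analytic and positively homogeneous of degree zero on an open convex cone $\mathcal D\ni\E[Z]$. The gradients $\{\nabla f(m):m\in\mathcal D\}$ span $\Real^d$.
\end{assumption}

The two spanning conditions only remove redundant coordinates. Appendix~\ref{sec:ols} verifies the assumption for every regression with finite first moments, a nonsingular $\E[X_g'X_g]$ and a nonzero score. The mean of a scalar $S_g$ corresponds to $Z_g=(1,S_g)'$ and $f(z_1,z_2)=z_2/z_1$. With $\bar Z=G^{-1}\sumg Z_g$ and $R_g=\|Z_g\|$, define
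\[
\hat\delta=f(\bar Z),\qquad
\hat\sigma^2=\frac1{G^2}\sumg\big(\nabla f(\bar Z)'Z_g\big)^2,\qquad
\hat s^2=\frac1{G^2}\sumg R_g^2 .
\]
In a regression, $\hat\delta$ is the OLS estimator and $\hat\sigma$ is its CR standard error. Fix $a\in(0,1)$. The \emph{conventional interval} is $\hat\delta\pm\Phi^{-1}(1-a/2)\hat\sigma$.

We next define the index. Let
\[
U(t)=\E[R^2\1\{R\le t\}],\qquad M(t)=\E[R\,\1\{R>t\}],\qquad W(t)=\E[\min(R^2,t^2)],
\]
and
\begin{equation}\label{eq:index}
\alpha_*=1+\liminf_{t\to\infty}\frac{U(t)}{U(t)+tM(t)}\in[1,2].
\end{equation}
If $P(R>t)$ is regularly varying with exponent $-\alpha$, Karamata's theorem gives $\alpha_*=\min(\alpha,2)$. In general, $\alpha_*=2$ if and only if $R$ is in the domain of attraction of the normal law or is constant; see Appendix~\ref{sec:index}.

Robustness is measured on the neighborhood
\[
\mathcal B=\Big\{Q:\ dQ=\frac{w\,dP}{\E[w]}\ \text{ for some $w$ with }|w-1|\le\epsilon\Big\}.
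\]
Here $\epsilon\in(0,1/2]$ is any number such that the closure $\mathcal M$ of $\{\E[wZ]:|w-1|\le\epsilon\}$ lies in $\mathcal D$. Every small $\epsilon$ qualifies, and in a regression every $\epsilon\le1/2$ does. All members of $\mathcal B$ have the same support and nearly the same tail probabilities as $P$.

To speak of a typical member of $\mathcal B$, we perturb $P$ independently at each order of magnitude of $R$. Define the shells $\mathcal S_0=\{R\le1\}$ and $\mathcal S_j=\{2^{j-1}<R\le2^j\}$ for $j\ge1$. For a bounded sequence $\xi=(\xi_j)_{j\ge0}$ in $\Real^d$, let
\begin{equation}\label{eq:tilt}
h_\xi=\frac{\epsilon}{\sqrt d}\sum_{j\ge0}\frac{\xi_j'Z}{2^j}\,\1_{\mathcal S_j},\qquad w_\xi=1+h_\xi .
\end{equation}
For $\xi\in\Xi=([-1,1]^d)^{\infty}$, the distribution $dP_\xi=w_\xi\,dP/\E[w_\xi]$ belongs to $\mathcal B$. Let $\Pi$ be the law under which the scalar coordinates of $\xi$ are i.i.d.\ with density $\cos^2(\pi x/2)$ on $[-1,1]$.

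A \emph{confidence set} $C_G\subset\Real$ may depend on all the data, on $P$ and $\epsilon$, and on independent randomization. We require only that $\1\{\vartheta\in C_G\}$ be jointly measurable in $\vartheta$, the data and the randomization. Its length $|C_G|$ is its Lebesgue measure, and its coverage probability is
\[
\CP_G(Q)=Q\big(\delta(Q)\in C_G\big),\qquad \CP_G(\xi)=\CP_G(P_\xi).
\]
We say that $C_G$ has \emph{standard length} at $\xi$ if $|C_G|=O_p(\hat s)$ under $P_\xi$. Because $\hat\sigma\le\|\nabla f(\bar Z)\|\hat s$, this includes every interval obtained from the CR $t$-statistic with critical values that are bounded in probability. No smaller order is of any use.

\begin{proposition}[Standard length is the optimal order]\label{prop:order}
Under Assumption~\ref{assm}, if $|C_G|=o_p(\hat s)$ under $P_\xi$ for each $\xi$ in a measurable set $\cE\subset\Xi$, then $\int_\cE\CP_G\,d\Pi\to0$.
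\end{proposition}

\noindent Appendix~\ref{sec:proof:iii} contains the proof.

\section{Fragility of All Exact Methods}\label{sec:main}

Section~\ref{sec:heuristic} explains why heavy tails are incompatible with exact coverage. Section~\ref{sec:formal} states the classification.

\subsection{Heuristic Discussions}\label{sec:heuristic}

Consider the mean of a score with a Pareto tail of exponent $\alpha\in(1,2)$. The largest observed score has order $A_G=G^{1/\alpha}$, and the standard error has order $A_G/G$. Suppose that $C_G$ has coverage $1-a$ throughout $\mathcal B$, and let $\vartheta$ lie a large but fixed number of standard errors from $\delta(P)$.

There are two ways to move the mean to $\vartheta$. The first slightly changes the frequency of scores that are a small fraction of $A_G$. It stays inside $\mathcal B$, and the data can detect it, though not perfectly. The second changes the frequency of scores that are a large multiple of $A_G$. It is almost undetectable, since such scores are rarely sampled. However, their frequency must change by a large factor, so it leaves $\mathcal B$ and may even produce negative probabilities.

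Join these two perturbations by a line segment, along which the mean is always $\vartheta$. Only a short initial piece of the segment lies in $\mathcal B$, and on that piece the probability of $\{\vartheta\in C_G\}$ is about $1-a$. This probability is an analytic function of the position on the segment, with a bound on complex discs that does not depend on $G$. It is therefore about $1-a$ at the far end as well, where the sample looks like a sample from $P$. Thus, under $P$, the set $C_G$ covers the false value $\vartheta$ about as often as the true value. Since $\vartheta$ was arbitrary, $C_G$ cannot have standard length.

The argument needs the initial piece to have nonvanishing relative length. That is the case when clusters beyond the sample maximum contribute to the mean at the order of the standard error. When $\alpha_*=2$, their contribution is negligible and the piece shrinks to a point.

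\subsection{Formal Theory}\label{sec:formal}

\begin{theorem}[Classification]\label{thm:main}
Suppose that Assumption~\ref{assm} holds. In \eqref{eq:noexact} and \eqref{eq:nothing}, let $C_G$ be any sequence of confidence sets that has standard length at each point of a measurable set $\cE\subset\Xi$ with $\Pi(\cE)>0$.
\begin{enumerate}
\item[(i)] If $\alpha_*=2$, the conventional interval satisfies $\int|\CP_G-(1-a)|\,d\Pi\to0$.
\item[(ii)] If $1<\alpha_*<2$, there is a constant $c$ such that the interval $\hat\delta\pm c\hat s$ satisfies $\liminf_G\inf_{Q\in\mathcal B}\CP_G(Q)\ge1-a$. However, for every $C_G$ as above and every measurable $b:\cE\to(0,1]$,
\begin{equation}\label{eq:noexact}
\limsup_{G\to\infty}\int_\cE|\CP_G(\xi)-b(\xi)|\,d\Pi(\xi)>0 .
\end{equation}
If $R$ has a regularly varying tail, $\limsup$ can be replaced by $\liminf$.
\item[(iii)] If $\alpha_*=1$, then for every $C_G$ as above,
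\begin{equation}\label{eq:nothing}
\liminf_{G\to\infty}\int_\cE\CP_G(\xi)\,d\Pi(\xi)=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\noindent The proof occupies Appendices~\ref{sec:prelim}--\ref{sec:proof:ii}. By the last sentence of part (ii), the failure under a power law occurs at every large sample size.

\begin{corollary}[A necessary and sufficient condition for all methods]\label{cor:iff}
Suppose that Assumption~\ref{assm} holds.
\begin{enumerate}
\item[(a)] There exist a set $\cE$ with $\Pi(\cE)>0$ and confidence sets of standard length on $\cE$ with $\int_\cE|\CP_G-(1-a)|\,d\Pi\to0$ if and only if $\alpha_*=2$. In that case the conventional interval works with $\cE=\Xi$.
\item[(b)] If $\alpha_*<2$, then for any $C_G$, the set of $\xi$ at which $C_G$ has standard length and $\CP_G(\xi)$ converges to a positive limit is $\Pi$-null.
\item[(c)] If $\alpha_*<2$, then for any statistics $\tilde\delta$ and $\tilde s>0$, the set of $\xi$ at which $\tilde s=O_p(\hat s)$ and $(\tilde\delta-\delta(P_\xi))/\tilde s$ converges in distribution is $\Pi$-null. The limit may depend on $\xi$.
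\end{enumerate}
\end{corollary}

\noindent The deduction is given in Appendix~\ref{sec:proof:cor}.

The corollary is consistent with the pointwise validity of subsampling at regularly varying laws and of the wild bootstrap at symmetric laws. It shows that such successes are confined to a null set, as superefficiency is, and that no improvement of the method can change this.

\begin{remark}[The role of cluster sizes]\label{rem:size}
For the population mean of a bounded outcome, $Z_g=(N_g,\sum_iY_{gi})'$ and $R_g$ lies between two constant multiples of $N_g$. The row of Table~\ref{tab:main} is then determined by the distribution of cluster sizes alone (Appendix~\ref{sec:index}). By \citet{OB80}, the first row applies if and only if $\max_gN_g^2/\sum_gN_g^2\to0$ in probability. Weak dependence within clusters does not alter this conclusion. It can make the conventional interval valid at $P$ itself, but a perturbation lets mean outcomes vary with cluster size, and the score of a large cluster then has the order of its size. $\blacktriangle$
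\end{remark}

\begin{remark}[Conditional mean restrictions]
We do not impose $\E[Y_g|X_g]=X_g\theta$, and the distributions $P_\xi$ generally violate it. If this restriction is maintained, large clusters can be downweighted without changing the estimand, as in \citet{SW22}. Our results concern the case in which downweighting would change the estimand, such as a population average of treatment effects that vary with cluster size. $\blacktriangle$
\end{remark}

\section{Consequences for Robust Inference}\label{sec:consequences}

This section specializes to power laws. Section~\ref{sec:price} quantifies the conflict between length and exactness, and Section~\ref{sec:under} examines resampling.

\subsection{The Price of Nearly Exact Coverage}\label{sec:price}

For large $G$, define $A_G$ by $GW(A_G)=A_G^2$. Under a power law, $A_G/G$ is the deterministic order of $\hat s$.

\begin{theorem}[Length versus coverage error]\label{thm:price}
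Suppose that Assumption~\ref{assm} holds and that $P(R>t)$ is regularly varying with exponent $-\alpha$, where $\alpha\in(1,2)$. There are constants $c,C,L_0>0$ such that the following hold for each $L\ge L_0$.
\begin{enumerate}
\item[(a)] Every sequence of confidence sets with $|C_G|\le LA_G/G$ satisfies
\[
\liminf_{G\to\infty}\int|\CP_G-(1-a)|\,d\Pi\ \ge\ \exp\big(-CL^{\alpha/(\alpha-1)}\log L\big).
\]
\item[(b)] Some sequence of confidence sets with $|C_G|\le LA_G/G$ satisfies
\[
\limsup_{G\to\infty}\sup_{Q\in\mathcal B}|\CP_G(Q)-(1-a)|\ \le\ \exp\big(-cL^{\alpha/(\alpha-1)}\big).
\]
\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{sec:proof:price} contains the proof.

The smallest $L$ compatible with a coverage error of $\zeta$ is therefore $(\log(1/\zeta))^{1-1/\alpha+o(1)}$ as $\zeta\to0$, whether the error is averaged or maximized. In particular, the unavoidable error is numerically small for long intervals, and the length restriction in Theorem~\ref{thm:main} cannot be dropped. The set in part (b) is a conservative interval that is replaced by the empty set with probability $a$. It serves only to show that the exponent in part (a) is sharp.

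\subsection{Undercoverage by Resampling}\label{sec:under}

Theorem~\ref{thm:main} does not give the sign of the coverage error. For methods that estimate the quantiles of the $t$-statistic, we can show that undercoverage occurs. We work with a scalar mean, the setting in which CSW study uniformity.

\begin{theorem}[Failure of uniform size control]\label{thm:under}
Let $Z_g=(1,S_g)'$, where under $P$ the score $S_g$ has mean zero and is attracted to a stable law of index $\alpha\in(1,2)$. Let
\[
C_G=\{\vartheta:\hat c_-\le(\hat\delta-\vartheta)/\hat\sigma\le\hat c_+\}.
\]
Suppose that, under $P$, the critical values converge in probability to finite constants $c_-,c_+\notin\{-1,1\}$ and that $\CP_G(P)\to1-a$. Then, for every $\epsilon\in(0,1/2]$, there are $Q_G\in\mathcal B$ such that $\E_{Q_G}[S]=0$, each $dQ_G/dP$ is constant outside a bounded set of values of $S$, and
\[
\limsup_{G\to\infty}\CP_G(Q_G)<1-a .
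\]
\end{theorem}

\noindent Appendix~\ref{sec:proof:under} contains the proof.

In this model, subsampling and the CS bootstrap consistently estimate the continuous limit law of the $t$-statistic under $P$ (\citealp{RW99}; CSW, Theorem~2). Their equal-tailed intervals therefore meet the hypotheses for all but countably many $a$. Each $Q_G$ has mean zero and the same tail exponent and tail balance as $P$. Theorem~6 of CSW (version of September 2025) asserts uniform size control over a class that contains all such distributions. Theorem~\ref{thm:under} shows that this fails even after the class is intersected with $\mathcal B$.

\bigskip\noindent
{\bf Practical Implication:}
With unignorably large clusters, the exactness of a rate-optimal interval rests on a restriction that arbitrarily small perturbations destroy. A researcher unwilling to defend such a restriction can change the estimand by downweighting large clusters, or can accept a conservative interval. The latter requires a quantitative tail condition, since the constant $c$ in Theorem~\ref{thm:main}(ii) depends on a bound for $tM(t)/U(t)$. $\blacktriangle$

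\section{Summary}

We have classified all distributions of i.i.d.\ clusters with finite first moments according to the inference that is possible near them at the optimal rate. Exact inference is possible precisely when the conventional interval already provides it. Otherwise, every method is exact on at most a null set of perturbations, and conservative inference remains possible if and only if $\alpha_*>1$. For power laws, we have found the exponent in the trade-off between length and coverage error and shown that resampling critical values do not control size uniformly.

\newpage
\section*{Appendix}\appendix
\section{Omitted Details}

\subsection{Assumption~\ref{assm} for OLS}\label{sec:ols}

Let $\mathcal Z$ be the smallest linear space that contains $(X_g'X_g,X_g'Y_g)$ almost surely. On the open convex cone $\mathcal D_0=\{(z_1,z_2)\in\mathcal Z:z_1\text{ is positive definite}\}$, the function $f_0(z_1,z_2)=r'z_1^{-1}z_2$ is analytic and homogeneous of degree zero. Its derivative in the direction $(X_g'X_g,X_g'Y_g)$ is
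\begin{equation}\label{eq:score}
r'z_1^{-1}X_g'(Y_g-X_gz_1^{-1}z_2).
\end{equation}
At the population mean this is the score, so $f_0$ is not constant unless the score vanishes almost surely.

Let $\mathcal K\subset\mathcal Z$ be the space of directions along which the derivative of $f_0$ vanishes on all of $\mathcal D_0$. Take $Z_g$ and $\mathcal D$ to be the projections of $(X_g'X_g,X_g'Y_g)$ and $\mathcal D_0$ on the orthogonal complement of $\mathcal K$ in $\mathcal Z$. By convexity of $\mathcal D_0$, the function $f_0$ factors through this projection, and the induced function $f$ satisfies Assumption~\ref{assm}. Evaluating \eqref{eq:score} at the sample mean identifies $\hat\sigma$ with the CR standard error. Finally, $\E[wX_g'X_g]-\E[X_g'X_g]/2$ is positive semidefinite whenever $w\ge1/2$, so $\mathcal M\subset\mathcal D$.

\subsection{Properties of the Index}\label{sec:index}

Put $q_i=2^{-i}W(2^i)>0$. Dominated convergence gives $q_i\to0$, and $1\le W(2t)/W(t)\le4$ gives $1/2\le q_{i+1}/q_i\le2$.

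\begin{lemma}\label{lem:scales}
\begin{enumerate}
\item[(a)] $\alpha_*=2$ if and only if $t^2P(R>t)/W(t)\to0$. If $\alpha_*<2$, there is $c_0>0$ such that, for infinitely many $k$,
\begin{equation}\label{eq:heavy}
2^kP(R>2^k)\ge c_0q_k .
\end{equation}
\item[(b)] If $\alpha_*>1$, there are $\beta>0$ and $i_0$ such that $q_{i-J}\ge\beta2^{\beta J}q_i$ whenever $J\ge0$ and $i-J\ge i_0$.
\item[(c)] If $\alpha_*=1$, then for each $J\ge1$ there are infinitely many $i$ such that $q_l\ge q_i/2$ for $i\le l<i+J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $t^2P(R>t)\le tM(t)$ and $U\le W$, the ratio tends to zero if $\alpha_*=2$. Conversely, suppose that it tends to zero. Then $U\sim W$. As $W'(t)=2tP(R>t)$ almost everywhere, $W(x)\le W(t)(x/t)^{1/2}$ for $x\ge t$ and $t$ large. Hence
\[
M(t)=tP(R>t)+\int_t^\infty P(R>x)\,dx=o(W(t)/t),
\]
and $\alpha_*=2$. Rounding $t$ down to a power of two reduces the ratio by at most a factor of four, which gives \eqref{eq:heavy}.

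(b) Let $H(t)=U(t)+tM(t)=\int_0^tM(x)\,dx$. Choose $\beta>0$ with $U\ge\beta H$ for large $t$. Then $d\log(H/t)/d\log t=-U/H\le-\beta$ and $\beta H\le W\le H$. The claim follows.

(c) Suppose that the claim fails for some $J$. Starting from any large $i$, we can then find indices less than $J$ apart along which $q_l$ is at least halved at each step. Since $q_{l+1}\le2q_l$, for all large $i$ we obtain
\begin{equation}\label{eq:summable}
\sum_{l\ge i}q_l\le Cq_i
\end{equation}
with $C=J2^{J+1}$. Let $2^i\le t<2^{i+1}$. Then $M(t)\le\sum_{l\ge i}2^{l+1}P(R>2^l)\le2Cq_i$, so $tM(t)\le4CW(2^i)$. Choose $m$ with $2^m\ge2C$. By \eqref{eq:summable}, $q_i\le Cq_{i-m}$, and hence
\[
W(2^i)\le C2^mW(2^{i-m})\le C2^m\{U(2^i)+4^{-m}W(2^i)\}\le C2^mU(t)+W(2^i)/2 .
\]
Thus $tM(t)/U(t)$ is bounded for large $t$, and $\alpha_*>1$.
\end{proof}

The condition in (a) is L\'evy's criterion for attraction to the normal law. The proofs of (b) and (c) show that $\alpha_*>1$ if and only if \eqref{eq:summable} holds for some $C$ and all large $i$. Both conditions are unchanged if $R$ is multiplied by a random factor bounded away from zero and infinity, as used in Remark~\ref{rem:size}.

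\section{Mathematical Proofs}

We begin with the tools shared by the proofs. We then prove the positive statements of Theorem~\ref{thm:main}, followed by part (iii) and the negative statement of part (ii). Theorem~\ref{thm:price} is obtained by tracking the constants in the last argument. Two analytic lemmas are collected in Appendix~\ref{sec:aux}.

\subsection{Preliminaries}\label{sec:prelim}

Every $Q\in\mathcal B$ satisfies $1/3\le dQ/dP\le3$. The means $\E_Q[Z]$ lie in a fixed compact subset of $\mathcal D$, on a neighborhood of which $f$ has bounded first and second derivatives. Also, $f$ extends holomorphically to a complex neighborhood of the compact convex set $\mathcal M$. Put $\bar\nu=\max_{\mathcal M}\|\nabla f\|$ and $m_\xi=\E[w_\xi Z]$. Homogeneity gives $\delta(P_\xi)=f(m_\xi)$.

For a sequence $u=(u_j)$ in $\Real^d$, let $\|u\|^2=\sum_j\|u_j\|^2$. Write $\E[h_uZ]=\lambda(u)e(u)$, where $\lambda(u)\ge0$ and $e(u)$ is a unit vector. Then $m_{\xi+u}=m_\xi+\lambda(u)e(u)$. We regard $\Pi$ as a measure on the space of all sequences.

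\begin{lemma}[Properties of $\Pi$]\label{lem:prior}
Let $\cE$ be measurable.
\begin{enumerate}
\item[(a)] $|\Pi(\cE-u)-\Pi(\cE)|\le2\|u\|$.
\item[(b)] $\Pi(\cE\triangle(\cE-u))\to0$ as $\|u\|\to0$.
\item[(c)] $\varpi(\tau):=\sup_{\|e\|=1}\Pi\{|\nabla f(m_\xi)'e|<\tau\}\to0$ as $\tau\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The square root of the coordinate density is absolutely continuous on $\Real$, and its derivative has squared $L^2$ norm $\pi^2/4$. A translation by $x$ therefore moves it by at most $\pi|x|/2$ in $L^2$. Squared $L^2$ distances between root densities are subadditive over products, and total variation is at most the $L^2$ distance between root densities. This gives the bound $\pi\|u\|/2$ for cylinder sets, and by approximation for all measurable sets.

(b) Given $\eta>0$, choose a Lipschitz function $\varphi$ of finitely many coordinates, with values in $[0,1]$, such that $\int|\1_\cE-\varphi|\,d\Pi\le\eta$. By (a) and the triangle inequality, $\Pi(\cE\triangle(\cE-u))\le2\eta+(2+\mathrm{Lip}(\varphi))\|u\|$.

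(c) Let $\Sigma_j=2^{-j}\E[ZZ'\1_{\mathcal S_j}]$, so that $m_\xi=\E[Z]+\epsilon d^{-1/2}\sum_j\Sigma_j\xi_j$. By Assumption~\ref{assm}, some finite sum $\sum_{j\le J}\Sigma_j$ is nonsingular. The map $(\xi_0,\dots,\xi_J)\mapsto\sum_{j\le J}\Sigma_j\xi_j$ is then onto, so $m_\xi$ has a Lebesgue density. For each unit vector $e$, the analytic function $\nabla f(\cdot)'e$ is not identically zero on $\mathcal D$. Hence $\Pi\{\nabla f(m_\xi)'e=0\}=0$. If (c) failed, there would be $e_n\to e$ and $\tau_n\to0$ with $\Pi\{|\nabla f(m_\xi)'e_n|<\tau_n\}$ bounded away from zero. The reverse Fatou lemma would give $\Pi\{\nabla f(m_\xi)'e=0\}>0$.
\end{proof}

The next lemma constructs the two kinds of perturbation described in Section~\ref{sec:heuristic}. Put $c_1=\epsilon d^{-3/2}/4$.

\begin{lemma}[Directions]\label{lem:directions}
For integers $l,k\ge0$ and $J\ge1$, there are sequences $u=u^{l,J}$ and $v=v^k$ such that
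\begin{align*}
\|u\|&\le3\sqrt J, & \lambda(u)&\ge c_1\textstyle\sum_{n=l}^{l+J-1}q_n, & \E[h_u^2]&\le9\cdot4^{-l}W(2^l),\\
\|v\|&\le1, & \lambda(v)&\ge c_12^kP(R>2^k), & \E|h_v|&\le\lambda(v)/(c_12^k).
\end{align*}
As $l,k\to\infty$, each coordinate of $u$ and $v$ tends to zero, and so do $\lambda(u)$ and $\lambda(v)$.
\end{lemma}

\begin{proof}
Given bounded weights $\omega_j\ge0$, let $e$ be a unit eigenvector for the largest eigenvalue of $\Sigma=\sum_j\omega_j\Sigma_j$. The sequence $(\omega_je)_j$ has $\lambda=\epsilon d^{-1/2}\|\Sigma e\|\ge4c_1\tr\Sigma$. The associated function satisfies $|h|\le\omega_j2^{-j}R$ on $\mathcal S_j$.

For $u$, take $\omega_j=\sum_{n=l}^{l+J-1}2^{-|j-n|}$. Then $\omega_j\le3$, $\sum_j\omega_j\le3J$ and $|h_u|\le3\min(2^{-l}R,1)$. Moreover, for each $n$,
\[
\sum_j2^{-|j-n|}\tr\Sigma_j\ge2^{-n}U(2^n)+\tfrac14\,2^nP(R>2^n)\ge q_n/4 .
\]
For $v$, take $\omega_j=2^{k-j}\1\{j>k\}$. Then $|h_v|\le\1\{R>2^k\}$ and $\tr\Sigma\ge2^kP(R>2^k)/4$. These bounds give the displayed inequalities. The last claim follows from the form of the weights, the bound $\lambda\le\E[|h|R]$ and dominated convergence.
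\end{proof}

\noindent{\bf Common setup for the negative results.}
Let $C_G$ have standard length on $\cE$, and fix $\eta\in(0,1)$. By Lemma~\ref{lem:prior}, choose $\tau\in(0,\bar\nu]$ and $\gamma\in(0,\eta/8]$ such that
\begin{equation}\label{eq:choices}
\varpi(\tau)\le\eta,\qquad \Pi(\cE\triangle(\cE-u))\le\eta\quad\text{whenever }\|u\|\le4\gamma .
\end{equation}
Any such translation changes $\Pi$ by at most $\eta$ in total variation.

Call $(G,i)$ \emph{matched} if
\begin{equation}\label{eq:matched}
\eta/4\le G4^{-i}W(2^i)=G2^{-i}q_i\le\eta .
\end{equation}
The sequence $4^{-i}W(2^i)$ decreases to zero, with successive ratios of at least $1/4$. Thus every large $G$ is matched with some $i$, every large $i$ is matched with some $G$, and the two diverge together. For a matched pair, Markov's inequality applied to $\sum_g\min(R_g^2,4^i)$ gives $P_\xi(\hat s>2^i/G)\le3\eta$. Therefore
\[
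p_G(\xi):=P_\xi(|C_G|>L2^i/G)\le P_\xi(|C_G|>L\hat s)+3\eta .
\]
By the reverse Fatou lemma and dominated convergence, we can fix $L$ so large that, for all large matched pairs,
\begin{equation}\label{eq:long}
\int_\cE p_G\,d\Pi\le4\eta .
\end{equation}
Finally, suppose that $\vartheta:[0,1]\to\Real$ is continuously differentiable with $|\vartheta'|\ge\Delta>0$. Then $\{x:\vartheta(x)\in C_G\}$ has measure at most $|C_G|/\Delta$. Since $2^i/G\le4q_i/\eta$, Fubini's theorem gives
\begin{equation}\label{eq:short}
\int_0^1P_\xi(\vartheta(x)\in C_G)\,dx\le p_G(\xi)+\frac{4Lq_i}{\eta\Delta}.
\end{equation}

\subsection{Proof of the Positive Statements in Theorem~\ref{thm:main}}\label{sec:proof:positive}

Splitting $Z_g$ according to whether $R_g\le t$ gives, for $Q\in\mathcal B$ and $t>0$,
\begin{equation}\label{eq:L1}
G\,\E_Q\|\bar Z-\E_Q[Z]\|\le\sqrt{3GW(t)}+6GM(t).
\end{equation}

\begin{proof}[Proof of part (i)]
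Since $W(t)/t\to0$, we have $A_G/G\to0$. Since $tM(t)=o(W(t))$, for each fixed $\eta\in(0,1]$,
\begin{equation}\label{eq:negligible}
GM(\eta A_G)=o(A_G),\qquad GP(R>\eta A_G)\to0,\qquad GU(A_G)\sim A_G^2 .
\end{equation}
Let $e_G$ be a unit eigenvector for the largest eigenvalue of $\E[ZZ'\1\{R\le A_G\}]$. Fix $\tau>0$ and any sequence $\xi_G\in\Xi$ with $|\nabla f(m_{\xi_G})'e_G|\ge\tau$. Put $Q=P_{\xi_G}$, $\mu=\E_Q[Z]$ and $\psi_g=\nabla f(\mu)'Z_g$. Homogeneity gives $\E_Q[\psi]=0$ and $\nabla f(\mu)=\E[w_{\xi_G}]\nabla f(m_{\xi_G})$. Hence $|\psi|\le2\bar\nu R$, and $V_G^2=G\,\E_Q[\psi^2\1\{R\le A_G\}]$ satisfies
\[
\tau^2GU(A_G)/(12d)\le V_G^2\le12\bar\nu^2A_G^2 .
\]
By \eqref{eq:negligible}, truncation at $A_G$ changes no term with probability tending to one, the truncated sum has mean $o(V_G)$, and the truncated terms satisfy Lindeberg's condition. Thus $\sum_g\psi_g/V_G\to N(0,1)$ in distribution and $\sum_g\psi_g^2/V_G^2\to1$ in probability.

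By \eqref{eq:L1} and \eqref{eq:negligible}, $\bar Z-\mu=O_p(A_G/G)$ and $\sum_gR_g^2=O_p(A_G^2)$. Taylor expansion now gives $G(\hat\delta-\delta(Q))=\sum_g\psi_g+o_p(A_G)$ and $G\hat\sigma=(\sum_g\psi_g^2)^{1/2}+o_p(A_G)$. Hence $\CP_G(\xi_G)\to1-a$. As the sequence was arbitrary, $\limsup_G\int|\CP_G-(1-a)|\,d\Pi\le\varpi(\tau)$. Let $\tau\downarrow0$.
\end{proof}

\begin{proof}[Proof of the first statement of part (ii)]
There is $\kappa<\infty$ with $tM(t)\le\kappa W(t)$ for large $t$. Fix $k\ge24/a$ and define $t=t_G$ by $GW(t)=kt^2$. Then $t\to\infty$ and $t/G\to0$. By \eqref{eq:L1} and Markov's inequality, with $Q$-probability at least $1-a/2$,
\[
\|\bar Z-\E_Q[Z]\|\le\frac2a\big(\sqrt{3k}+6\kappa k\big)\frac tG .
\]
The sum $\sum_g\min(R_g^2/t^2,1)$ has mean at least $k/3$ and variance at most its mean. By Chebyshev's inequality, $\hat s\ge\sqrt{k/6}\,t/G$ with probability at least $1-12/k\ge1-a/2$. Since $f$ is Lipschitz near the means $\E_Q[Z]$, the two events imply $|\hat\delta-\delta(Q)|\le c\hat s$ for large $G$, with $c$ independent of $G$ and $Q$.
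\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:order}}\label{sec:proof:iii}

\begin{proof}
Use the common setup. Fix $J$, and let $(G,i)$ be a large matched pair with $q_l\ge q_i/2$ for $i\le l<i+J$. Put $u=\gamma u^{i,J}/(3\sqrt J)$. Lemma~\ref{lem:directions} gives
\[
\|u\|\le\gamma,\qquad G\,\E[h_u^2]\le\eta,\qquad \lambda(u)\ge c_1\gamma\sqrt J\,q_i/6 .
\]
Let $\vartheta_\xi(x)=f(m_\xi+x\lambda(u)e(u))$. For each $x\in[0,1]$, first by \eqref{eq:choices} and Lemma~\ref{lem:prior}(a), and then by Lemma~\ref{lem:complex},
\[
\int_\cE\CP_G\,d\Pi\le\int_{\cE\cap(\cE-xu)}\CP_G(\xi+xu)\,d\Pi+2\eta
\le\int_\cE P_\xi(\vartheta_\xi(x)\in C_G)\,d\Pi+\Psi(\eta)+2\eta .
\]
Outside a set of $\xi$ of measure at most $\eta$, we have $|\nabla f(m_\xi)'e(u)|\ge\tau$. Since $\lambda(u)\to0$, these $\xi$ satisfy $|\vartheta_\xi'|\ge\tau\lambda(u)/2$ for large $i$. Integrating over $x$ and using \eqref{eq:long} and \eqref{eq:short}, we obtain
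\begin{equation}\label{eq:coverbound}
\int_\cE\CP_G\,d\Pi\le7\eta+\Psi(\eta)+\frac{48L}{c_1\gamma\eta\tau\sqrt J}.
\end{equation}
If $\alpha_*=1$, Lemma~\ref{lem:scales}(c) supplies infinitely many such pairs for each $J$. Letting $J\to\infty$ and then $\eta\to0$ proves \eqref{eq:nothing}.

For Proposition~\ref{prop:order}, take $J=1$, so that every large matched pair qualifies. Now \eqref{eq:long} holds eventually for every $L>0$. Let $G\to\infty$, then $L\to0$, and then $\eta\to0$ in \eqref{eq:coverbound}.
\end{proof}

\subsection{Proof of the Negative Statement in Theorem~\ref{thm:main}(ii)}\label{sec:proof:ii}

\begin{proof}
After shrinking $\cE$, we may assume that $b\ge b_0>0$ on $\cE$. Use the common setup with $\eta=b_0\Pi(\cE)/600$.

\medskip\noindent\textbf{Step 1: constants.}
Put $\Lambda=4L/(\eta^2\tau)$. By Lemma~\ref{lem:scales}(b), choose $J$ and $B$ such that, for all large $i$,
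\begin{equation}\label{eq:JB}
c_1\gamma q_{i-J}/3\ge\Lambda q_i,\qquad 4^JW(2^{i-J})/W(2^i)\le B .
\end{equation}
The value $B=4^J$ always works. With $\Psi$ from Lemma~\ref{lem:complex}, let $K\ge1$ be the smallest integer such that
\[
t_0:=\frac{\bar\nu\Lambda}{c_1\tau2^K}\quad\text{satisfies}\quad\Psi(2t_0)\le b_0/4 .
\]
In particular, $t_0\le1$. With $c_0$ from Lemma~\ref{lem:scales}(a), define
\[
\Lambda'=\min\{\gamma c_0c_12^{-K},\ \tau\Lambda/\bar\nu\},\qquad
T_0=\frac{\bar\nu\Lambda}{\tau\Lambda'},\qquad
\bar F=1+\Psi(49B+5).
\]
Let $n$ be the smallest integer with $2^{1-n}\bar F\le b_0/8$, and put $\zeta=(b_0/24)(22T_0)^{-n}$. None of these constants depends on $G$. We shall prove that
\begin{equation}\label{eq:goal}
\int_\cE|\CP_G-b|\,d\Pi\ge\eta\zeta
\end{equation}
for all large matched pairs $(G,i)$ such that $k=i+K$ satisfies \eqref{eq:heavy}. There are infinitely many such pairs, so this proves \eqref{eq:noexact}. Under regular variation, $t^2P(R>t)/W(t)\to(2-\alpha_*)/2$. Then \eqref{eq:heavy} holds for all large $k$ with $c_0=(2-\alpha_*)/4$, and \eqref{eq:goal} holds for all large $G$.

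\medskip\noindent\textbf{Step 2: directions.}
By \eqref{eq:JB} and Lemma~\ref{lem:directions}, a multiple $u$ of $u^{i-J,1}$, with multiplier in $(0,\gamma/3]$, has $\lambda_1:=\lambda(u)=\Lambda q_i$. By \eqref{eq:heavy} and $q_{i+K}\ge2^{-K}q_i$, a multiple $v$ of $v^{i+K}$, with multiplier in $(0,\gamma]$, has $\lambda_2:=\lambda(v)=\Lambda'q_i$. By \eqref{eq:matched} and \eqref{eq:JB},
\begin{equation}\label{eq:sizes}
\|u\|,\|v\|\le\gamma,\qquad G\,\E[h_u^2]\le B,\qquad G\,\E|h_v|\le\frac{\Lambda'}{c_12^K}=\frac{t_0}{T_0}.
\end{equation}
Write $\nu_1(\xi)=\nabla f(m_\xi)'e(u)$ and $\nu_2(\xi)=\nabla f(m_\xi)'e(v)$.

\medskip\noindent\textbf{Step 3: a plane on which coverage is nearly constant.}
Fix a Lipschitz function $\tilde b$ of finitely many coordinates, with values in $[b_0,1]$, such that $\Pi\{\xi\in\cE:|b-\tilde b|>\zeta\}\le\eta$. It does not depend on $G$. Suppose that \eqref{eq:goal} fails. By Markov's inequality, the set
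\[
\cE_G=\{\xi\in\cE:|\CP_G(\xi)-\tilde b(\xi)|\le2\zeta\}
\]
satisfies $\Pi(\cE\setminus\cE_G)\le2\eta$. Let $\mathcal R=[-2,3]\times[0,1]$. For $(y,z)\in\mathcal R$ we have $\|yu+zv\|\le4\gamma$. Hence \eqref{eq:choices} and Lemma~\ref{lem:prior}(a) give
\[
\Pi\{\xi\in\cE:\xi+yu+zv\notin\cE_G\}\le\eta+(2\eta+\eta)=4\eta .
\]
Let $\mathcal A(\xi)$ be the area of $\{(y,z)\in\mathcal R:\xi+yu+zv\notin\cE_G\}$. Fubini's theorem, \eqref{eq:choices} and \eqref{eq:long} yield
\[
\int_\cE\Big(\mathcal A+p_G+\1\{\min(|\nu_1|,|\nu_2|)<\tau\}\Big)d\Pi\le20\eta+4\eta+2\eta<\frac{b_0}{20}\Pi(\cE).
\]
We can therefore fix a point $\xi\in\cE$, depending on $G$, with
\begin{equation}\label{eq:base}
\mathcal A(\xi)\le1/20,\qquad p_G(\xi)\le b_0/20,\qquad |\nu_1|,|\nu_2|\in[\tau,\bar\nu].
\end{equation}
Each coordinate of $u$ and $v$ tends to zero, so $|\tilde b(\xi+yu+zv)-\tilde b(\xi)|\le\zeta$ on $\mathcal R$ for large $i$. Consequently,
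\begin{equation}\label{eq:flat}
|\CP_G(\xi+yu+zv)-\tilde b(\xi)|\le3\zeta\quad\text{if }(y,z)\in\mathcal R\text{ and }\xi+yu+zv\in\cE_G .
\end{equation}

\medskip\noindent\textbf{Step 4: level curves of the parameter.}
Put $\rho=\lambda_2\nu_2/(\lambda_1\nu_1)$ and $T=1/|\rho|$. The definitions of $\Lambda'$ and $T_0$ give $1\le T\le T_0$. For complex $y,z$ with $|y|\le8$ and $|z|\le6T_0$, Taylor expansion gives
\[
f\big(m_\xi+y\lambda_1e(u)+z\lambda_2e(v)\big)=f(m_\xi)+\lambda_1\nu_1\{y+\rho z+\Omega(y,z)\}.
\]
Here $\Omega$ is holomorphic and is real at real arguments. Since $\lambda_2\le\lambda_1\to0$ and $|\nu_1|\ge\tau$, both $\Omega$ and $\partial_y\Omega$ are $O(\lambda_1)$, uniformly in $y$, $z$ and the choice of $\xi$.

For $x\in[0,1]$, $|z|<11T/2$ and large $i$, the map $y\mapsto x-\rho z-\Omega(y,z)$ is a contraction of the disc $|y|\le7$. Its fixed point $y(x,z)$ is holomorphic in $z$, is real for real $z$, and satisfies
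\[
y(x,z)=x-\rho z+O(\lambda_1),\qquad \partial_xy(x,z)=1+O(\lambda_1).
\]
Along the curve $z\mapsto\xi+y(x,z)u+zv$, the parameter has the constant value
\[
\vartheta(x)=f(m_\xi)+\lambda_1\nu_1x .
\]
For large $i$, the map $(x,z)\mapsto(y(x,z),z)$ sends $[0,1]^2$ injectively into $\mathcal R$, with Jacobian at least $1/2$. By \eqref{eq:base}, the points of $[0,1]^2$ with $\xi+y(x,z)u+zv\notin\cE_G$ have area at most $1/10$. There is thus a set $\mathcal X\subset[0,1]$ of measure at least $4/5$ such that, for each $x\in\mathcal X$, the point $\xi+y(x,z)u+zv$ lies in $\cE_G$ for a set of $z\in[0,1]$ of measure at least $1/2$.

\medskip\noindent\textbf{Step 5: continuation beyond the model.}
Fix $x\in\mathcal X$, and let $\phi$ be the conditional probability of $\{\vartheta(x)\in C_G\}$ given the data. Let $Q_z$ be the complex measure of total mass one whose $P$-density is proportional to $w_\xi+y(x,z)h_u+zh_v$. By \eqref{eq:sizes}, $\E|y(x,z)h_u+zh_v|\le1/4$ for large $i$. Hence $Q_z$ is well defined, and
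\[
F(z)=\int\phi\,dQ_z^{\otimes G}-\tilde b(\xi)
\]
is holomorphic on $|z|<11T/2$. For $|z|\le5T$, \eqref{eq:sizes} gives
\[
G\,\E|y(x,z)h_u|^2+G\,\E|zh_v|\le49B+5 .
\]
Lemma~\ref{lem:complex} therefore yields $|F(z)|\le\bar F$ on this disc. By \eqref{eq:flat} and Step 4, $|F|\le3\zeta$ on a subset of $[0,1]$ of measure at least $1/2$. Lemma~\ref{lem:propagation} now gives
\[
|F(z)|\le3\zeta(22T_0)^n+2^{1-n}\bar F\le b_0/4\qquad\text{for }|z|\le T .
\]
Apply this at $z^*=x/\rho$, where $y(x,z^*)=O(\lambda_1)$. For large $i$,
\[
G\,\E|y(x,z^*)h_u|^2+G\,\E|z^*h_v|\le O(\lambda_1^2)B+t_0\le2t_0 .
\]
By Lemma~\ref{lem:complex}, $\int\phi\,dQ_{z^*}^{\otimes G}$ is within $\Psi(2t_0)\le b_0/4$ of $P_\xi(\vartheta(x)\in C_G)$. We conclude that
\[
P_\xi(\vartheta(x)\in C_G)\ge\tilde b(\xi)-b_0/2\ge b_0/2\qquad\text{for all }x\in\mathcal X .
\]

\medskip\noindent\textbf{Step 6: contradiction.}
We have $|\vartheta'|\ge\tau\Lambda q_i$. By \eqref{eq:short} and \eqref{eq:base},
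\[
\frac{2b_0}{5}\le\int_0^1P_\xi(\vartheta(x)\in C_G)\,dx\le\frac{b_0}{20}+\frac{4L}{\eta\tau\Lambda}=\frac{b_0}{20}+\eta<\frac{b_0}{10}.
\]
This contradiction proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iff}}\label{sec:proof:cor}

\begin{proof}
The conventional interval has standard length at every $\xi$, so (a) follows from the three parts of Theorem~\ref{thm:main}.

For (b), let $\cE$ be the set in question and let $b$ be the limit of $\CP_G$ on it. Both are measurable, since $\CP_G(\xi)$ and $P_\xi(|C_G|>L\hat s)$ are measurable in $\xi$. Dominated convergence gives $\int_\cE|\CP_G-b|\,d\Pi\to0$. If $\Pi(\cE)>0$, this contradicts \eqref{eq:noexact} or \eqref{eq:nothing}.

For (c), apply (b) to the interval $\tilde\delta\pm V\tilde s$, where $V$ is an independent standard exponential variable. Its coverage probability is $\E_{P_\xi}[\exp(-|\tilde\delta-\delta(P_\xi)|/\tilde s)]$, which has a positive limit whenever the ratio converges in distribution.
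\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}\label{sec:proof:price}

\begin{proof}
By Karamata's theorem, $W$ is regularly varying with exponent $2-\alpha$.

(a) Run the proof in Appendix~\ref{sec:proof:ii} with $\cE=\Xi$, $b=b_0=1-a$ and the given $L$. For a matched pair, $G4^{-i}W(2^i)<1$ implies $A_G\le2^i$. Hence $p_G=0$ and \eqref{eq:long} holds. The constants $\eta$, $\tau$, $\gamma$ and $c_0$ do not depend on $L$ or $C_G$, and $\Lambda$ is proportional to $L$.

Since $q_{i-J}/q_i\to2^{(\alpha-1)J}$, condition \eqref{eq:JB} holds with $2^{(\alpha-1)J}=O(L)$ and $B=2^{\alpha J+1}=O(L^{\alpha/(\alpha-1)})$ as $L\to\infty$. Also $2^K=O(L)$, $1/\Lambda'=O(L)$ and $T_0=O(L^2)$. Finally, $\log\bar F=O(B)$, so $n=O(B)$. Thus $\log(1/(\eta\zeta))=O(L^{\alpha/(\alpha-1)}\log L)$, and \eqref{eq:goal} holds for all large $G$.

(b) For fixed $k>0$, define $t$ by $GW(t)=kt^2$. Then $t/A_G\to k^{-1/\alpha}$. Let $\tilde Z=G^{-1}\sum_gZ_g\1\{R_g\le t\}$. With $\kappa$ as in Appendix~\ref{sec:proof:positive}, its bias under $Q\in\mathcal B$ is at most $3M(t)\le3\kappa kt/G$. Each coordinate of $G(\tilde Z-\E_Q[\tilde Z])$ is a sum of independent centered terms bounded by $2t$, with total variance at most $3kt^2$. By Bernstein's inequality, its absolute value exceeds $kt$ with probability at most $2e^{-k/8}$. Hence, for large $G$ and all $Q\in\mathcal B$,
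\[
Q\Big(|f(\tilde Z)-\delta(Q)|\le C_1k^{1-1/\alpha}A_G/G\Big)\ge1-2de^{-k/8},
\]
where $C_1$ does not depend on $k$. Choose $k=(L/(2C_1))^{\alpha/(\alpha-1)}$. Report $f(\tilde Z)\pm LA_G/(2G)$ with probability $1-a$ and the empty set otherwise. The coverage error is at most $2de^{-k/8}$, which proves (b) for large $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:under}}\label{sec:proof:under}

\begin{proof}
Changing the sign of $S$ if necessary, assume that $P(S>t)/P(|S|>t)$ has a positive limit. For $x>0$, let $I_x=(xA_G,2xA_G]$ and $n_x=GP(S\in I_x)$. By regular variation, $n_x$ converges to a finite positive limit. Let $\phi$ be the conditional probability of $\{0\in C_G\}$ given the data, and define
\[
D_x=n_x^{-1}\sumg\1\{S_g\in I_x\}.
\]
This is the density, relative to $P^{\otimes G}$, of a sample in which one randomly chosen cluster is redrawn conditionally on $S\in I_x$. Since $\E[D_x^2]\le1+1/n_x$, the critical values still converge to $c_-$ and $c_+$ under this law.

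The sum of the other scores is $O_p(A_G)$ by \eqref{eq:L1}, and their sum of squares is $O_p(A_G^2)$. The redrawn score exceeds $xA_G$. Hence the $t$-statistic
\[
\frac{\sum_gS_g}{\{\sum_gS_g^2-G^{-1}(\sum_gS_g)^2\}^{1/2}}
\]
tends to one in probability as $G\to\infty$ and then $x\to\infty$. Put $\Delta=\1\{c_-<1<c_+\}-(1-a)$, which is nonzero. We can fix $x$ such that, for all large $G$,
\begin{equation}\label{eq:response}
\big|\E[\phi(D_x-1)]-\Delta\big|\le|\Delta|/4 .
\end{equation}
Let $y=8x/|\Delta|$ and $\rho_G=\E[S\,|\,S\in I_x]/\E[S\,|\,S\in I_y]$, so that $0<\rho_G\le|\Delta|/4$. Define
\[
h(S)=n_x^{-1}\1\{S\in I_x\}-\rho_Gn_y^{-1}\1\{S\in I_y\}.
\]
Then $\E[hS]=0$ and $\E[h]=(1-\rho_G)/G$, while $\sup|h|$ and $G\,\E[h^2]$ are bounded for large $G$. For a small fixed $t>0$, let $Q_G$ have density proportional to $w=1-t\Delta h$. It belongs to $\mathcal B$, gives $S$ mean zero, and has constant density outside $I_x\cup I_y$.

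Write $dQ_G/dP=1+\chi$, where $\chi=-t\Delta(h-\E[h])/\E[w]$. By orthogonality, the remainder $\prod_g(1+\chi(S_g))-1-\sum_g\chi(S_g)$ has second moment $(1+\E[\chi^2])^G-1-G\,\E[\chi^2]=O(t^4)$, uniformly in large $G$. Therefore
\[
\CP_G(Q_G)=\CP_G(P)-\frac{t\Delta}{\E[w]}\Big\{\E[\phi(D_x-1)]-\rho_G\E[\phi(D_y-1)]\Big\}+O(t^2).
\]
By \eqref{eq:response} and $|\E[\phi(D_y-1)]|\le1$, the expression in braces is within $|\Delta|/2$ of $\Delta$. As $\E[w]\to1$, we obtain $\limsup_G\CP_G(Q_G)\le1-a-t\Delta^2/2+O(t^2)$. This is less than $1-a$ for small $t$.
\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}

Define $\Psi(t)=8te^{8t}+(e^{16t}-1)^{1/2}$. This function is increasing and continuous, with $\Psi(0)=0$.

\begin{lemma}[Complex perturbations of product measures]\label{lem:complex}
Let $\xi\in\Xi$, and let $h_1,h_2$ be bounded complex functions with $\E|h_1+h_2|\le1/4$. Let $Q$ be the complex measure with $P$-density $(w_\xi+h_1+h_2)/\E[w_\xi+h_1+h_2]$. For every measurable $\phi$ with values in $[0,1]$,
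\[
\Big|\int\phi\,dQ^{\otimes G}-\int\phi\,dP_\xi^{\otimes G}\Big|\le\Psi(t),\qquad t=G\,\E|h_1|^2+G\,\E|h_2| .
\]
\end{lemma}

\begin{proof}
Write $\E_\xi$ for expectation under $P_\xi$. Put $k_j=h_j/w_\xi$ and
\[
\chi_j=\frac{k_j-\E_\xi[k_j]}{1+\E_\xi[k_1+k_2]},\qquad j=1,2,
\]
so that $dQ/dP_\xi=1+\chi_1+\chi_2$. Since $w_\xi\ge1/2$, the denominator has modulus at least $1/2$. It follows that $\E_\xi|\chi_1|^2\le16\,\E|h_1|^2$ and $\E_\xi|\chi_2|\le8\,\E|h_2|$. As $\chi_1$ is centered,
\[
\E_\xi\Big|\prod_g(1+\chi_{1g})-1\Big|^2=(1+\E_\xi|\chi_1|^2)^G-1\le e^{16t}-1 .
\]
Both $1+\chi_1$ and $1+\chi_1+\chi_2$ have $L^1(P_\xi)$ norm at most $(1+\E_\xi|\chi_1|^2)^{1/2}+\E_\xi|\chi_2|\le1+8t/G$. Replacing one factor at a time shows that the $L^1$ distance between their $G$-fold products is at most $G\,\E_\xi|\chi_2|\,e^{8t}\le8te^{8t}$. The triangle inequality completes the proof.
\end{proof}

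The final lemma is an elementary inequality of Remez type. We include a proof because Theorem~\ref{thm:price} uses the constants.

\begin{lemma}[Propagation of smallness]\label{lem:propagation}
Let $T\ge1$, and let $F$ be holomorphic on a neighborhood of $\{|z|\le5T\}$ with $|F|\le\bar F$ on this disc. Suppose that $|F|\le\zeta$ on a subset of $[0,1]$ of measure at least $1/2$. Then, for all integers $n\ge1$ and all $|z|\le T$,
\[
|F(z)|\le\zeta(22T)^n+2^{1-n}\bar F .
\]
\end{lemma}

\begin{proof}
The closed set $\{x\in[0,1]:|F(x)|\le\zeta\}$ contains points $z_1<\dots<z_n$ spaced at least $1/(2n)$ apart, as is seen by choosing them successively from the left. By Lagrange's formula, the polynomial of degree less than $n$ that interpolates $F$ at these points is bounded on $|z|\le T$ by
\[
\zeta\sum_{j=1}^n\frac{(2T)^{n-1}(2n)^{n-1}}{(j-1)!\,(n-j)!}=\zeta\,\frac{(8nT)^{n-1}}{(n-1)!}\le\zeta(22T)^n .
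\]
By Hermite's formula, the interpolation error equals
\[
\frac1{2\pi\mathrm i}\oint_{|\omega|=5T}\frac{F(\omega)}{\omega-z}\prod_{j=1}^n\frac{z-z_j}{\omega-z_j}\,d\omega ,
\]
whose modulus is at most $(5/4)2^{-n}\bar F$.
\end{proof}

\end{document}
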